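# Policy Iteration for Optimal Stopping: Effective Dimension and Speed of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Stachurski (2017) show that a small effective state space lowers the cost of each iteration in a discounted stopping problem. We ask whether it also limits the number of iterations, and show that for Howard's policy iteration it does. Let $H=1/(1-\beta)$, and let flow rewards and expected absolute terminal rewards be bounded. With $M$ effective states, or any transition kernel of rank $M$, $n$ steps from a subsolution leave an error of at most $H(1-H^{-M/n})^n$ times the initial residual. This is the exact worst case whenever $M$ divides $n$. If the effective state lies in $[0,1]^d$ and the kernel is $s$-smooth in total variation, the error is at most $n^{-(\min\{s/d,1\}-o(1))n}$, with optimal exponent. For a fixed kernel and $\beta\to1$, the number of steps is $O(\log H)$ under Doeblin's condition and, in the associated weighted norm, $O(\log^2H)$ under geometric ergodicity. Both orders are attained.

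*Keywords:* Continuation values, optimal stopping, policy iteration

## 1. Introduction

A worker who rejects a wage offer no longer cares about its transitory component. The same is true of a firm that declines to pay today's entry cost. In such problems the continuation value depends on fewer variables than the value function, and the method of Jovanovic (1982) computes it directly. Ma and Stachurski (2017) call these problems continuation decomposable. They show that the Jovanovic operator is cheaper to apply than the Bellman operator, while the two converge at the same rate. Ma and Stachurski (2021) and Peng et al. (2026) carry the reduction to other models.

That rate is slow for patient agents. With horizon $H=1/(1-\beta)$, successive approximation can need order $H\log H$ steps even when the effective state space is a single point. Can the effective state space also control the *number* of steps of a standard algorithm?

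We answer this question for the policy iteration algorithm of Howard (1960), with exact policy evaluation. First, we bound its error when there are $M$ effective states, and the bound is exact at every multiple of $M$ steps. It implies that $\lceil\log_4(H^{M+1}/\varepsilon)\rceil$ steps reduce the error to $\varepsilon$ times the initial residual, however large the full state space. Second, for a $d$-dimensional effective state and a smooth kernel, we find the optimal exponent in a factorial rate of convergence. Third, we show that logarithmic dependence on $H$ persists whenever the effective state satisfies Doeblin's condition. Under geometric ergodicity the sharp order is $\log^2H$. Rewards are restricted only by growth conditions, and need not be continuous or monotone.

Existing bounds are of a different kind. Policy iteration converges at rate $\beta$, which cannot be improved in general (Johnson et al. (2023)). The termination bounds of Ye (2011) and Scherrer (2016) for general discounted models grow with both $H$ and the number of states. For stopping problems on $N$ states, order $N$ steps suffice and can be needed (Bokanowski et al. (2009), Reisinger and Witte (2012)), and counts can diverge as a grid is refined (Papadopoulos and Hintermüller (2026)). The link with Newton's method gives superlinear convergence under regularity conditions (Puterman and Brumelle (1979), Hintermüller et al. (2002), Santos and Rust (2004)), but not global bounds that are uniform over measurable rewards. Ergodicity of the *controlled* chain accelerates relative value iteration (Bray (2019)). Here the controlled chain is absorbed at the stopping time, which can be arbitrarily late.

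The closest antecedent is Radzik's (1992) inequality for Newton's method in one variable (see Dadush et al. (2020), lemma 3.1). It yields our first upper bound, including the base 4, when $M=1$. To go further we track expected discounted durations, a device related to the flux arguments of Post and Ye (2015).

Section 2 describes the model and the algorithm. Sections 3 and 4 study the roles of dimension and horizon, and section 5 gives applications. Most proofs are in the appendices.

## 2. Set Up

**2.1. Preliminaries.** Let $(\mathsf Z,\mathscr B)$ be a measurable space. All sets and functions are measurable. Given $\ell\colon\mathsf Z\to[1,\infty)$, let $b_\ell\mathsf Z$ be the functions with $\|f\|_\ell:=\sup|f|/\ell<\infty$. We drop the subscript when $\ell=1$. Kernels act by $Pf(z)=\int f(z')P(z,dz')$, and $\mu(f):=\int f\,d\mu$. The *rank* of $P$ is the dimension of $P(b\mathsf Z)$. Finite signed measures carry the norm $\|\nu\|:=|\nu|(\mathsf Z)$.

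**2.2. Optimal Stopping.** A stopping problem consists of a discount factor $\beta\in(0,1)$, a stochastic kernel $P$, a flow reward $c$ and a terminal reward $r$. Its Jovanovic operator is
$$Q\psi=c+\beta P(r\vee\psi).$$

**Assumption 2.1.** The weight $\ell$ satisfies $\beta P\ell\le\rho\ell$ for some $\rho\in(0,1)$.

We set $H:=1/(1-\rho)$ and call rewards *admissible* if $c$ and $P|r|$ lie in $b_\ell\mathsf Z$. Then $Q$ is a contraction of modulus $\rho$ on $b_\ell\mathsf Z$, whose fixed point $\psi^*$ is the continuation value function. Assumption 3.1 of Ma and Stachurski (2017) supplies such a weight (see their inequality (25)). **Unless a weight is mentioned, $\ell=1$ and $\rho=\beta$.**

The problem is *continuation decomposable* if $\mathsf Z=\mathsf X\times\mathsf Y$ and both $c$ and $P((x,y),\cdot)=:F_y$ depend only on $y$. We call $\mathsf Y$ the *effective state space*. Since $Pf$ is a function of $y$, the rank of $P$ is at most $|\mathsf Y|$.

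**2.3. Policy Iteration.** For $C\in\mathscr B$, let
$$A_Cf:=\beta P(\mathbb 1_Cf),\qquad G_C:=\sum_{t\ge0}A_C^t,\qquad Q_C\psi:=c+\beta P(\mathbb 1_{C^c}r)+A_C\psi .$$
The fixed point $\psi_C$ of $Q_C$ is the continuation value of the policy that continues on $C$. For every $\psi\in b_\ell\mathsf Z$,
$$\psi_C-\psi=G_C(Q_C\psi-\psi).\tag{1}$$
Also $Q_C\psi\le Q\psi$, with equality when $C=\{\psi>r\}$. *Howard policy iteration* (HPI) is the recursion
$$C_k:=\{\psi_k>r\},\qquad\psi_{k+1}:=\psi_{C_k}.$$
It generates the same policies as Howard's algorithm for the Bellman equation, with ties resolved by stopping.

We always start from a *subsolution*, meaning $\psi_0\in b_\ell\mathsf Z$ with $\psi_0\le Q\psi_0$. Every $\psi_C$ is a subsolution, so one step from an arbitrary guess produces one. By (1) and monotonicity of $Q$,
$$\psi_k\le Q\psi_k\le\psi_{k+1}\le\psi^*.\tag{2}$$

Given $\beta$ and $P$, the *worst-case error* $E_n$ is the least constant such that
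$$\|\psi^*-\psi_n\|_\ell\le E_n\|Q\psi_0-\psi_0\|_\ell$$
for all admissible rewards and all subsolutions $\psi_0$. By (2), $E_n$ is nonincreasing and $E_n\le H\rho^n$. This is the usual bound for continuation value iteration (CVI), which computes $Q^n\psi_0$.

Given nested sets $D_0\subset D_1\subset\cdots$, we write
$$B_k:=D_k\setminus D_{k-1},\qquad G_k:=G_{D_k},\qquad V_k:=G_kA_{B_k},\qquad u_k:=G_k\ell .$$
Assumption 2.1 and the identity $G_kA_{B_k}G_{k-1}=G_k-G_{k-1}$ give
$$\ell\le u_0\le u_1\le\cdots\le H\ell\qquad\text{and}\qquad V_ku_{k-1}=u_k-u_{k-1}.\tag{3}$$

**Lemma 2.1.** *Under assumption 2.1, $E_n\le\sup\|V_n\cdots V_1u_0\|_\ell$ for $n\ge1$, where the supremum is over all $D_0\subset\cdots\subset D_n$.*

*Proof.* Take $D_k=C_k$ for $k<n$ and $D_n=\{\psi^*>r\}$. These sets are nested by (2). Put $\phi_k=\psi_k$ for $k\le n$ and $\phi_{n+1}=\psi^*$, so that $\phi_{k+1}=\psi_{D_k}$. For $1\le k\le n$, (1) gives
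$$\phi_{k+1}-\phi_k=G_k(Q_{D_k}\phi_k-Q_{D_{k-1}}\phi_k)=V_k(\phi_k-r).\tag{4}$$
Since $r\ge\phi_{k-1}$ on $B_k$, this is at most $V_k(\phi_k-\phi_{k-1})$. Finally, $\phi_1-\phi_0=G_0(Q\psi_0-\psi_0)\le\|Q\psi_0-\psi_0\|_\ell\,u_0$. $\square$

## 3. The Role of Dimension

**3.1. Finite Effective State Space.** Our first result requires only that $P$ have finite rank.

**Theorem 3.1.** *Let $\beta\in(0,1)$ and $M,n\in\mathbb N$.*

1. *If $P$ has rank at most $M$, then*
$$E_n\le\frac{\left(1-(1-\beta)^{M/n}\right)^n}{1-\beta}.\tag{5}$$
2. *If $M$ divides $n$, then the bound is attained by a continuation decomposable problem with $\mathsf X$ finite and $|\mathsf Y|=M$.*

At $n=M$ the bound equals $H\beta^n$. Thus HPI can be as slow as CVI for the first $M$ steps, after which its worst-case error is strictly smaller. Applying $1-x\le1/(4x)$ at $x=H^{-M/n}$ gives a simpler form.

**Corollary 3.1.** *If $P$ has rank at most $M$, then $E_n\le4^{-n}H^{M+1}$.*

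**3.2. Infinite Effective State Space.** For general kernels, rank is replaced by the Kolmogorov widths
$$\kappa_m:=\inf_{\dim U\le m}\ \sup_{z\in\mathsf Z}\ \inf_{\nu\in U}\|P(z,\cdot)-\nu\|,$$
where $U$ ranges over linear spaces of finite signed measures.

**Proposition 3.1.** *For every $P$ and $n\ge1$, we have $E_n\le H\left(\frac{12H}{n}\sum_{m=0}^{n-1}\kappa_m\right)^n$.*

Let $\mathsf Y=[0,1]^d$, $s>0$ and $s_0:=\lceil s\rceil-1$. We call a continuation decomposable kernel *$s$-smooth* if $y\mapsto F_y$ is $s_0$ times continuously differentiable in total variation norm, and its derivatives of order $s_0$ are Hölder with exponent $s-s_0$.

**Theorem 3.2.** *For every $s$-smooth kernel, with $\mathsf X$ arbitrary, and every $\beta\in(0,1)$,*
$$\limsup_{n\to\infty}\frac{\log E_n}{n\log n}\le-\min\{s/d,\,1\}.$$
*For each $s$ and $d$, there is an $s$-smooth kernel for which the ratio converges to this bound.*

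For Lipschitz kernels, the worst-case error is therefore $(n!)^{-1/d+o(1)}$. The dimension of $\mathsf X$ plays no part.

## 4. The Role of the Horizon

Proposition 3.1 is weak when $H$ is large. This section obtains logarithmic dependence on $H$ without finite rank or smoothness.

**4.1. Doeblin Kernels.**

**Assumption 4.1.** There are $j\in\mathbb N$, $M\ge1$ and a measure $\mu$ with $\mu(\mathsf Z)\le M$ such that
$$(\beta P)^j(\ell\mathbb 1_B)\le\left(\mu(B)+\tfrac12\right)\ell\qquad\text{for all }B\in\mathscr B.$$

**Theorem 4.1.** *For any weight $\ell$ satisfying assumptions 2.1 and 4.1,*
$$E_n\le2H^{266M}\,2^{-\lfloor n/(16j)\rfloor}.$$
*Hence, for $\varepsilon\in(0,1]$, we have $E_n\le\varepsilon$ after $O\big(j\,(1+M\log H+\log(1/\varepsilon))\big)$ steps, with an absolute implied constant.*

The numerical constants are not optimized. With $\ell=1$, assumption 4.1 holds with $j$ and $M$ independent of $\beta$ in each of the following cases.

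- $P$ has a density bounded by $M$ with respect to a probability measure. Take $j=1$.
- $P$ is uniformly ergodic. Take $\mu$ to be the stationary distribution and $j$ the mixing time.
- $P$ satisfies *Doeblin's condition*: for some $t\in\mathbb N$, $\delta\in(0,1)$ and finite measure $\nu$, we have $P^t\mathbb 1_B\le1-\delta$ whenever $\nu(B)\le\delta$. Then $P^t\mathbb 1_B\le\nu(B)+1-\delta$ for all $B$, and lemma A.3 applies.

In a continuation decomposable problem, it is enough to check these conditions for the kernel $P_{\mathsf Y}$ of the effective state. This follows from $P^{j+1}\mathbb 1_B=P_{\mathsf Y}^j(P\mathbb 1_B)$ and lemma A.3.

**4.2. Geometrically Ergodic Kernels.** Gaussian autoregressions with nonzero persistence fail Doeblin's condition. The stationary ones satisfy the following standard alternative.

**Assumption 4.2.** There are $g\colon\mathsf Z\to[1,\infty)$, a stationary distribution $\pi$ with $\pi(g)<\infty$, and constants $R<\infty$ and $\gamma\in(0,1)$ such that $\|P^tf-\pi(f)\|_g\le R\gamma^t\|f\|_g$ for all $f\in b_g\mathsf Z$ and $t\ge0$.

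This holds if $P$ is irreducible and aperiodic and $Pg\le\lambda g+b\mathbb 1_C$ for some $\lambda<1$, $b<\infty$ and small set $C$ (Meyn and Tweedie (2009), theorem 16.0.1). Let $E_n^g$ be the worst-case error when admissibility, subsolutions and norms are defined using $g$. The proof below shows that $b_g\mathsf Z=b_\ell\mathsf Z$ for a weight satisfying assumption 2.1, so this is well defined.

**Theorem 4.2.** *Let $H=1/(1-\beta)$.*

1. *Under assumption 4.2, there is a constant $C$, depending only on $R$, $\gamma$ and $\pi(g)$, such that $E_n^g\le\varepsilon$ for all $\beta\in(0,1)$, $\varepsilon\in(0,1]$ and $n\ge C\log(2H)\log(2H/\varepsilon)$.*
2. *There is a kernel on a countable set, satisfying assumption 4.2 and not depending on $\beta$, such that $E_n^g>1$ whenever $q:=\lfloor\log_4H\rfloor-1\ge1$ and $n\le q(q+1)/2$.*

**4.3. Iteration Complexity.** Table 1 reports the number of steps needed to guarantee an error no larger than the initial residual, as $\beta\to1$ with $P$ fixed. Each entry is an upper bound for every kernel in the class, and is attained by one kernel in the class. Appendix C verifies the entries.

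TABLE 1. Worst-case number of steps: CVI and HPI

| State process | CVI | HPI |
|---|---|---|
| IID | $\Theta(H\log H)$ | $\lceil\log_2H\rceil$ |
| Doeblin | $\Theta(H\log H)$ | $\Theta(\log H)$ |
| Geometrically ergodic ($g$-norm) | $\Theta(H\log H)$ | $\Theta(\log^2H)$ |
| Unrestricted | $\Theta(H\log H)$ | $\Theta(H\log H)$ |

## 5. Applications

We revisit three settings from Ma and Stachurski (2017).

**5.1. Job Search.** Wages are $w_t=\eta_t+\theta_t\xi_t$, where $\ln\theta_t$ is a Gaussian autoregression with coefficient $a\in[0,1)$ and innovation variance $\sigma^2>0$. The shocks $\eta_t,\xi_t$ are positive and IID, all innovations are independent, and $\eta_t$, $1/\eta_t$ and $\xi_t$ have finite means. The flow reward is constant and $r=\ln w/(1-\beta)$.

Let $g=\theta+1/\theta$. Then $Pg=e^{\sigma^2/2}(\theta^a+\theta^{-a})$, so $Pg/g\to0$ as $|\ln\theta|\to\infty$. Sets on which $|\ln\theta|$ is bounded are small, and assumption 4.2 holds. Rewards are admissible because $|\ln w|\le w+1/\eta$. By theorem 4.2, $O(\log^2H)$ steps of HPI reduce the error to any fixed fraction of the initial residual.

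**5.2. Real Options and Transplants.** In these models the effective state is, respectively, a persistent factor driving the asset price and the patient's health. If it takes $M$ values, theorem 3.1 applies to any price or organ quality distribution with integrable rewards. For $M=5$ and $\beta=0.999$, inequality (5) gives $E_n\le10^{-6}H$ at $n=33$. The same guarantee for CVI requires $13{,}809$ steps.

**5.3. Finite Space Approximation.** Let $|\mathsf X|=K$ and $|\mathsf Y|=M$. One step of CVI costs $O(KM^2)$ operations. A step of HPI makes $KM$ comparisons and solves an $M\times M$ linear system. By (2), each state enters the continuation set at most once, and updating the system then costs $O(M)$. So $n$ steps cost $O(KM^2+n(KM+M^3))$. By corollary 3.1, $n=\lceil\log_4(H^{M+1}/\varepsilon)\rceil$ gives $E_n\le\varepsilon$.

## Appendix A: Some Lemmas

The first lemma uses the Koszul–Vinberg characteristic function of a cone, familiar from interior point theory (see Güler (1996)). We include a direct proof and claim no novelty for it.

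**Lemma A.1.** *Let $U\subset b\mathsf Z$ be a subspace of dimension $m$ containing the constants. If $1\le u_0\le\cdots\le u_n\le H$ and each $u_k\in U$, then $\prod_{k=1}^n\sup(u_k/u_{k-1})\le H^m$.*

*Proof.* Let $\mathcal K\subset U^*$ be the closed convex cone of functionals that are nonnegative on nonnegative functions. It contains the evaluations $e_z$. These span $U^*$, so $\mathcal K$ has nonempty interior. For $\xi\in\mathcal K$ and $u\in U$ with $u\ge1$, we have $\xi(u)\ge\xi(1)=\|\xi\|$. Hence
$$\Phi(u):=\int_{\mathcal K}e^{-\xi(u)}\,d\xi$$
is finite and positive, where $d\xi$ is Lebesgue measure. It is nonincreasing in $u$, and $\Phi(H)=H^{-m}\Phi(1)$.

For $t>0$ we have $\mathcal K+te_z\subset\mathcal K$, so translation invariance gives
$$(1-e^{-tu(z)})\,\Phi(u)=\int_{\mathcal K\setminus(\mathcal K+te_z)}e^{-\xi(u)}\,d\xi .$$
The right side is nonincreasing in $u$. Dividing by $t$ and letting $t\to0$ shows that $u(z)\Phi(u)$ is also nonincreasing in $u$. Thus $u_k(z)/u_{k-1}(z)\le\Phi(u_{k-1})/\Phi(u_k)$ for all $z$. The product of these bounds is $\Phi(u_0)/\Phi(u_n)\le\Phi(1)/\Phi(H)=H^m$. $\square$

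The next lemma, a converse to lemma 2.1, supplies all of our lower bounds.

**Lemma A.2.** *Let $\ell=1$ and $\emptyset=D_0\subset D_1\subset\cdots$. Set $f_0:=1$ and $f_k:=V_kf_{k-1}$, and suppose that $f_{k-1}>0$ on $B_k$ for all $k$. Then there is a bounded $r$ such that, with $c=1-\beta Pr$ and $\psi_0=0$, we have $Q\psi_0-\psi_0=1$ and $\psi^*-\psi_n\ge f_n$ for all $n$.*

*Proof.* Let $\phi_m:=\sum_{k<m}f_k$. Since $f_0=u_0$, induction with (3) gives $f_k\le u_k-u_{k-1}$ for $k\ge1$. Hence $0\le\phi_m\le H$. Put $r=\phi_{k-1}$ on $B_k$ and $r=H$ outside $\bigcup_kB_k$. The positivity hypothesis implies $\{\phi_m>r\}=D_m$ for all $m$.

As $r\ge0$, we have $Q\psi_0=\psi_1=c+\beta Pr=1=\phi_1$. Suppose $\psi_k=\phi_k$ for $k\le m$. Then $C_k=D_k$ for $k\le m$, and the computation in (4) gives
$$\psi_{m+1}-\psi_m=V_m(\phi_m-r)=V_mf_{m-1}=f_m.$$
So $\psi_m=\phi_m$ for all $m$, and $\psi^*-\psi_n\ge\psi_{n+1}-\psi_n=f_n$. $\square$

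If $P$ depends only on $y$, so does this $c$. The construction therefore preserves continuation decomposability.

**Lemma A.3.** *Let $\Gamma$ be a nonnegative kernel with $\Gamma1\le1$ and $\Gamma\mathbb 1_B\le\nu(B)+\eta$ for all $B$, where $\nu$ is a finite measure and $0\le\eta<1$. For each $m\in\mathbb N$, there is a measure $\nu_m$ of mass at most $\nu(\mathsf Z)/(1-\eta)$ such that $\Gamma^mf\le\nu_m(f)+\eta^m$ whenever $0\le f\le1$.*

*Proof.* Integrating over level sets gives $\|\Gamma f\|\le\nu(f)+\eta\|f\|$ for bounded $f\ge0$. Iterate this bound and take $\nu_m=\sum_{i<m}\eta^i\,\nu\Gamma^{m-1-i}$. $\square$

## Appendix B: Main Proofs

*Proof of theorem 3.1.* For claim (1), fix nested sets and let $t_k:=\sup(1-u_{k-1}/u_k)$. By (3), $V_ku_{k-1}\le t_ku_k$, so $V_n\cdots V_1u_0\le H\prod_kt_k$.

The space $P(b\mathsf Z)$ contains the constants. It therefore contains $u_k=1+\beta P(\mathbb 1_{D_k}u_k)$, and lemma A.1 gives $\prod_k(1-t_k)\ge H^{-M}$. By the arithmetic–geometric mean inequality,
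$$\Big(\prod_kt_k\Big)^{1/n}+\Big(\prod_k(1-t_k)\Big)^{1/n}\le1 .$$
Hence $\prod_kt_k\le(1-H^{-M/n})^n$, and lemma 2.1 yields (5).

For claim (2), let $n=Mq$ and $\lambda:=H^{1/q}$. Put $p_l:=\lambda^{-(l-1)}-\lambda^{-l}$ for $1\le l\le q$, so that $\sum_lp_l=\beta$. Let $\mathsf X=\{1,\dots,n\}$ and $\mathsf Y=\{1,\dots,M\}$. Define $i(k):=\lceil k/q\rceil$ for $k\ge1$ and $i(0):=1$, and let $z_k:=(k,i(k-1))$.

The distribution $F_i$ is supported on the $q$ points $z_k$ with $i(k)=i$. In increasing order of $k$, the measure $\beta F_i$ gives them masses
$$p_1,\dots,p_q\quad\text{if }i=1,\qquad\qquad p_q,p_1,\dots,p_{q-1}\quad\text{if }i\ge2 .$$
Take $D_0=\emptyset$, $B_k=\{z_k\}$ for $k\le n$, and $B_k=\emptyset$ afterwards. All $u_k$ and $f_k$ are functions of $y$.

We claim that if $k=(i-1)q+l$ with $0\le l\le q$, then $u_k(i)=\lambda^l$. For $l=0$ this holds because $F_i(D_k)=0$. For $i=1$, the equation $u_k=1+A_{D_k}u_k$ reads $u_k(1)=1+(1-\lambda^{-l})u_k(1)$, which gives the claim. For $i\ge2$ and $l\ge1$, every state reachable from $y=i-1$ lies in $D_k$, so $u_k(i-1)=H$. Then
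$$u_k(i)=1+p_qH+(1-\lambda^{-(l-1)})\,u_k(i),$$
and $1+p_qH=\lambda$ gives the claim.

Because $B_k$ is a single point, (3) implies
$$f_k=\frac{f_{k-1}(i(k-1))}{u_{k-1}(i(k-1))}\,(u_k-u_{k-1}).$$
At $y=i(k)$ we have $u_{k-1}=u_k/\lambda$. By induction, $f_k(i(k))=(1-1/\lambda)^k\,u_k(i(k))>0$. So lemma A.2 applies, and $f_n(M)=H(1-H^{-M/n})^n$. $\square$

*Proof of proposition 3.1.* We have $\|V_k\|\le H\sup_zP(z,B_k)$ and $\|u_0\|\le H$. By lemma 2.1 and the arithmetic–geometric mean inequality, it suffices to show that
$$\sum_{k=1}^nP(z_k,B_k)\le12\sum_{m<n}\kappa_m\tag{6}$$
for all points $z_k$ and disjoint sets $B_k$.

By Auerbach's lemma, a normed space of dimension $m$ has a basis of unit vectors $\zeta_1,\dots,\zeta_m$ whose coordinate functionals have norm one. So signed measures $\nu_k$ of norm at most $t$ in a space of dimension $m$ satisfy $|\nu_k|\le t\sum_l|\zeta_l|$. It follows that
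$$\sum_k|\nu_k|(B_k)\le tm.\tag{7}$$

Let $I:=\lfloor\log_2n\rfloor$, fix $\epsilon>0$, and put $b_i:=\kappa_{2^i-1}+\epsilon$. For $0\le i\le I$, choose a space $U_i$ of dimension less than $2^i$ and $\nu_k^i\in U_i$ with $\|P(z_k,\cdot)-\nu_k^i\|\le b_i$. In particular, $\nu_k^0=0$. The differences $\nu_k^{i+1}-\nu_k^i$ have norm at most $2b_i$ and lie in a space of dimension less than $3\cdot2^i$. Telescoping and using (7),
$$\sum_kP(z_k,B_k)\le\sum_{i<I}6\cdot2^ib_i+nb_I\le6\sum_{i\le I}2^ib_i .$$
Let $\epsilon\to0$. For $i\ge1$ we have $2^i\kappa_{2^i-1}\le2\sum_{2^{i-1}\le m<2^i}\kappa_m$, and (6) follows. $\square$

*Proof of theorem 3.2.* Partition $[0,1]^d$ into $k^d$ equal cubes, and on each replace $F_y$ by a Taylor polynomial of degree $s_0$. The coefficients span a space of dimension $O(k^d)$, and the error is $O(k^{-s})$. So $\kappa_m=O(m^{-s/d})$, and
$$\frac1n\sum_{m<n}\kappa_m=O\big(n^{-\min\{s/d,1\}}\log n\big).$$
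Proposition 3.1 gives the upper bound.

For the lower bound, let $\mathsf X$ be a single point and let $t_k:=t\,[(k+1)\log^2(k+2)]^{-1/d}$ for $k\ge0$. Then $\sum_kt_k^d<\infty$. For small $t>0$, the unit cube contains disjoint balls with these radii, because dyadic cubes of total volume at most one can be packed into it in decreasing order of size. Call the centers $y_k$, and take $D_0=\emptyset$ and $B_k=\{y_k\}$ for $k\ge1$.

Suppose $s\le d$. Let $\chi$ be smooth, with compact support in the open unit ball and $0\le\chi\le1=\chi(0)$. Define
$$F_y:=\delta_{y_0}+\sum_{k\ge2}t_k^s\,\chi\Big(\frac{y-y_k}{t_k}\Big)\big(\delta_{y_{k-1}}-\delta_{y_0}\big).$$
The summands have disjoint supports in $y$. Their derivatives of order at most $s_0$ tend to zero uniformly, and those of order $s_0$ have uniformly bounded Hölder constants. Hence this kernel is $s$-smooth.

Since $V_k\ge A_{B_k}$, we have $f_k(y_{k+1})\ge\beta t_{k+1}^sf_{k-1}(y_k)$. Lemma A.2 gives
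$$\log E_n\ge\sum_{k=1}^n\log(\beta t_{k+1}^s)=-(s/d+o(1))\,n\log n .$$

If $s>d$, use the constant kernel $F_y=\sum_kp_k\delta_{y_k}$ with $p_k$ proportional to $t_k^d$. Then $f_k\ge\beta p_kf_{k-1}$, so $\log E_n\ge-(1+o(1))\,n\log n$. $\square$

*Proof of theorem 4.1.* Let $J:=8j$. Since $E_n$ is nonincreasing and at most $H$, we may assume $n=2JN$ with $N\ge2$. Fix nested sets $D_0\subset\cdots\subset D_n$.

Conjugate all operators by multiplication by $\ell$. This replaces $\beta P$ with the kernel $Af:=\beta P(\ell f)/\ell$, which satisfies $A1\le\rho$, and it replaces the weight with $1$. Lemma A.3, applied to $\Gamma=A^j$ with $m=8$, gives a measure $\nu$ such that
$$\nu(\mathsf Z)\le2M\qquad\text{and}\qquad A^Jf\le\nu(f)+\tfrac1{256}\quad\text{for }0\le f\le1.\tag{8}$$

*Step 1. Passing to periods of length $J$.* Define
$$S_i:=(A_{D_{2Ji}})^J\qquad\text{and}\qquad U_i:=\sum_{m\ge1}S_i^m(S_i-S_{i-1}).$$
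We claim that, on nonnegative functions,
$$V_n\cdots V_1G_0\le U_N\cdots U_2\,G_{2J}.\tag{9}$$

Let the letter $0$ stand for $A_{D_0}$ and the letter $k\ge1$ for $A_{B_k}$, and read a word as a product of kernels. Then $G_k$ is the sum of all words in the letters $0,\dots,k$. The left side of (9) is the sum of the words
$$\alpha_n\,n\,\alpha_{n-1}\,(n-1)\cdots\alpha_1\,1\,\alpha_0,$$
where $\alpha_k$ uses only letters up to $k$. The displayed $k$ is the last occurrence of that letter, so no word is counted twice. It suffices to show that each such word occurs in the expansion of the right side.

Let $\tau_k$ be the position of the displayed $k$. Then $1\le\tau_n<\cdots<\tau_1$, and all letters after position $\tau_k$ are less than $k$. Put $\sigma_N:=0$. For $1\le i<N$, let $\sigma_i$ be the least multiple of $J$ with $\sigma_i\ge\tau_{2Ji+1}$. Then $\sigma_{i-1}\ge\sigma_i+2J$ for $2\le i\le N$, and $\sigma_1\le\tau_1$.

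For $2\le i\le N$, the positions in $(\sigma_i,\sigma_{i-1}]$ form at least two strings of length $J$. Their letters are at most $2Ji$, and the last string contains the letter $2J(i-1)+1$. This segment is therefore a term of $U_i$. The letters after position $\sigma_1$ form a term of $G_{2J}$. This proves (9).

*Step 2. Bounding one factor.* Let $h_i:=(I-S_i)^{-1}1$, so that $1\le h_1\le\cdots\le h_N\le H$. For $2\le i\le N$, put $a_i:=\nu(\log(h_i/h_{i-1}))$. We claim that
$$U_i\sqrt{h_{i-1}}\le\tfrac12e^{132a_i}\sqrt{h_i}.\tag{10}$$

Fix $i$ and write
$$\Delta:=S_i-S_{i-1},\quad W:=(I-S_{i-1})^{-1}\Delta,\quad w:=\sqrt{h_i},\quad t:=1-\frac{h_{i-1}}{h_i},\quad\omega:=\|S_it\|^{1/2}.$$
Since $\Delta1\le(I-S_{i-1})1$, we have $W1\le1$. Since $I-W=(I-S_{i-1})^{-1}(I-S_i)$, we have $Wh_i=h_i-h_{i-1}=th_i$. Also $S_ih_i\le h_i$. Two applications of the Cauchy–Schwarz inequality give
$$Ww\le\sqrt t\,w\le w\qquad\text{and}\qquad S_iWw\le\sqrt{S_it}\,\sqrt{S_ih_i}\le\omega w .$$
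From $W=\Delta+S_{i-1}W$ and $W^2w\le Ww$, we then obtain
$$W^2w=\Delta Ww+S_{i-1}W^2w\le S_iWw\le\omega w .$$

Next we bound $\omega$ in two ways, using $S_i\le A^J$ and (8). First, $t\le\log(h_i/h_{i-1})$, so $\omega^2\le a_i+1/256$. Second, by Markov's inequality the set $B:=\{\log(h_i/h_{i-1})>4a_i\}$ has $\nu(B)\le1/4$. As $t\le1-e^{-4a_i}+e^{-4a_i}\mathbb 1_B$, we get $\omega^2\le1-e^{-4a_i}/2$. In particular, $\omega<1$.

Both $\sum_{m\ge0}S_i^m\Delta$ and $\sum_{m\ge1}W^m$ equal the sum of all products of $S_{i-1}$ and $\Delta$ that end in $\Delta$. Hence $U_i=S_iW\sum_{m\ge0}W^m$. Grouping even and odd powers gives $\sum_{m\ge0}W^mw\le2w/(1-\omega)$. Therefore $U_i\sqrt{h_{i-1}}\le U_iw\le2\omega w/(1-\omega)$. Finally,
$$\frac{2\omega}{1-\omega}\le\frac{4\omega}{1-\omega^2}\le8e^{4a_i}\,\frac{\sqrt{1+256a_i}}{16}\le\frac12e^{132a_i},$$
which proves (10).

*Step 3. Conclusion.* The $a_i$ telescope, so $\sum_ia_i\le2M\log H$. Also $G_{2J}1\le H\sqrt{h_1}$ and $\sqrt{h_N}\le\sqrt H$. By (9) and (10),
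$$V_n\cdots V_1u_0\le2^{-(N-1)}H^{264M+3/2}.$$
Lemma 2.1 and $M\ge1$ complete the proof. $\square$

*Proof of theorem 4.2.* For claim (1), let
$$\rho:=\sqrt\beta,\qquad H':=\frac1{1-\rho}\le2H,\qquad R':=R+\pi(g),\qquad\ell:=\sum_{t\ge0}\rho^tP^tg.$$
Since $1\le P^tg\le R'g$, we have $g\vee H'\le\ell\le R'H'g$. Moreover $\beta P\ell=\rho(\ell-g)\le\rho\ell$. So assumption 2.1 holds with horizon $H'$, and $b_\ell\mathsf Z=b_g\mathsf Z$.

The measure $\mu(B):=\pi(\ell\mathbb 1_B)/H'$ has mass $\pi(g)$. Assumption 4.2 gives
$$P^j(\ell\mathbb 1_B)\le H'\mu(B)+RR'H'\gamma^jg\le\big(\mu(B)+RR'H'\gamma^j\big)\ell .$$
Thus assumption 4.1 holds with $M=\pi(g)$ and some $j=O(\log2H)$. Comparing norms gives $E_n^g\le R'H'E_n$, where $E_n$ refers to the weight $\ell$. Theorem 4.1 now yields the claim.

For claim (2), let $\mathsf Z=\{(i,l)\in\mathbb N^2:l\le i\}$. From $(i,l)$ with $l\ge2$, the chain moves to $(i,l-1)$. From any point of $O:=\{l=1\}$, it moves to $(m,m)$ with probability $p_m:=3\cdot4^{-m}$. This chain is irreducible and aperiodic, and $O$ is an atom. The function $g(i,l):=2^{l-1}$ satisfies $Pg\le g/2+\mathbb 1_O$. Hence assumption 4.2 holds.

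List the states lexicographically as $z_1,z_2,\dots$, and take $D_0=\emptyset$ and $B_k=\{z_k\}$. Then
$$f_n(z_{n+1})=\prod_{k=1}^n(V_k1)(z_{k+1}).$$
If $z_k=(i,l)$ with $l<i$, the chain moves from $z_{k+1}$ to $z_k$, so the $k$-th factor is at least $\beta$.

If $z_k=(i,i)$, then $z_{k+1}\in O$, where $V_k1$ takes a constant value $x$. The equation $V_k=A_{B_k}+A_{D_k}V_k$ gives $(V_k1)(m,m)=\beta^{m-1}x$ for $m\le i$, and then $x=\beta p_i+x\sum_{m\le i}\beta^mp_m$. Using $1-\beta^m\le m/H$ and $\sum_mmp_m=4/3$, we find
$$x\ge\frac{3\beta\,4^{-i}}{4^{-i}+4/(3H)}.$$
This is always positive, and it is at least $2\beta$ when $4^{i+1}\le H$.

Lemma A.2 therefore applies. For $n=q(q+1)/2$ we have $n\le4^q\le H/4$, so
$$f_n(z_{n+1})\ge2^q\beta^n\ge\tfrac34\,2^q>1.$$
Since $g(z_{n+1})=1$ and $\|1\|_g=1$, we get $E_n^g>1$. The same holds for smaller $n$ by (2). $\square$

## Appendix C: Proof of Table 1 Results

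For CVI, take $c=1$, $r=0$ and $\psi_0=0$. With any kernel, the initial residual is the constant $1$ and the error is the constant $H\beta^n$. So order $H\log H$ steps are needed. The contraction property shows that this many suffice. In the geometrically ergodic case, apply it with the weight $\ell$ from the proof of theorem 4.2.

For HPI, an IID kernel has rank one, so (5) gives $E_n\le(H^{1/n}-1)^n$. This bound is at most one exactly when $n\ge\log_2H$. The uniform distribution on $[0,1]$ attains it for every $\beta$ and $n$. To see this, let $\lambda=H^{1/n}$ and choose disjoint intervals $B_1,\dots,B_n$ of lengths $(\lambda^{1-k}-\lambda^{-k})/\beta$. Then $f_k=(\lambda-1)^k$ for $k\le n$, and lemma A.2 applies.

The same kernel gives the lower bound in the Doeblin row, and theorem 4.1 gives the upper bound. The third row is theorem 4.2.

For the last row, $E_n\le H\beta^n$ always holds. Conversely, let the chain on $\{0,1,\dots\}$ move from $z$ to $\max\{z-1,0\}$, and take $B_k=\{k-1\}$. Then $f_1(1)=\beta H$ and $f_k(k)\ge\beta f_{k-1}(k-1)$. Lemma A.2 gives $E_n\ge H\beta^n$.
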